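\documentclass[10pt, journal]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathrm{p}}
\newcommand{\rf}{\mathrm{r}}
\newcommand{\ct}{\mathrm{c}}
\newcommand{\f}{\mathrm{f}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\mati}{\mathrm{mati}}
\newcommand{\mad}{\mathrm{mad}}

\begin{document}

\title{\LARGE \bf Tracking Control of Nonlinear Networked and Quantized Control Systems without a Non-Saturation Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper considers tracking control of nonlinear networked and quantized control systems with scheduling, time-varying transmission intervals, and delays that do not exceed those intervals. The input-to-state stability (ISS) theorem of Ren and Xiong applies to quantizers of finite range only if the initial state has a known bound and the quantizers never saturate. We remove both requirements and admit disturbances of unknown size. We assume the usual Lyapunov conditions for the loop without quantization, two linear bounds that hold for the Round-Robin and Try-Once-Discard protocols, and a lossless network with a common transmission counter. For every packet length $B$ above an explicit threshold, we construct a quantizer that gives global ISS under the same conditions on intervals and delays as in the unquantized case. Quantization changes a bound $r$ on the square root of the Lyapunov function into a multiple of $r(1+|\ln r|)^{\kappa}$, with $\kappa=O(1/B)$. For exponentially unstable linear plants, no scheme with $B$-bit packets has an exponent of smaller order. For such plants with one node and a stabilizing static feedback, the optimal exponent is asymptotic to $a_{*}h/(B\ln2)$, where $a_{*}$ is the spectral abscissa and $h$ is the largest transmission interval. An example with explicit constants is included.
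\end{abstract}

\section{Introduction}
\label{sec-introduction}

In a networked control system (NCS), sensors, controllers and actuators exchange packets over a shared digital channel. The packets are sent at irregular times, arrive late, carry finitely many bits, and can be sent by only one node at a time. The emulation approach designs the controller without the network and then bounds the imperfections that the loop tolerates. It has produced explicit bounds on the maximally allowable transmission interval (MATI) \cite{NT04, CTN07}, tradeoffs between the MATI and the maximally allowable delay (MAD) \cite{HTWN10}, and a joint treatment of scheduling and quantization \cite{NL09}.

Tracking is harder than stabilization, because the transmitted signals and the errors induced by the network need not vanish \cite{WNCH10, PWNH14}. Ren and Xiong \cite{RX19} treated tracking for nonlinear networked and quantized control systems (NQCSs) with delays. Their main result \cite[Theorem 1]{RX19} gives input-to-state stability (ISS) with respect to the feedforward error, provided that transmissions contract the network-induced error and the quantization parameter together. For quantizers of finite range, they verify this contraction under \cite[Assumption 3]{RX19}, which supplies a known bound on the initial state and excludes saturation. The event-triggered extension \cite{ET21} makes the same assumption. The restriction is substantial: the range of the zoom quantizer in \cite{RX19} tends to zero, so any persistent signal eventually saturates it. Disturbances that drive the state out of the quantization regions are left as an open problem in \cite[Section VIII]{RX19}.

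Recovery from saturation is understood in other settings. The zooming technique of \cite{BL00} gives ISS for linear systems \cite{LN07, SL12, ZY26} and for classes of nonlinear systems with one quantized link \cite{KN08, RX18}. An initial zooming-out stage for linear NCSs appears in \cite{LFJ15}. If the range grows geometrically during recovery, as in \cite{LN07, ZY26}, then a large signal of size $r$ is captured after a time of order $\ln r$. In that time an unstable plant grows by a power of $r$. Some loss is necessary, since Martins \cite{M06} showed that finite data rates exclude linear gains. Quantitative bounds for noiseless linear plants with initial states in a bounded annulus are given in \cite{MKH26}. We know of no global ISS result for nonlinear NQCSs with scheduling, delays and packets of fixed length. Nor do we know of a result that identifies the smallest possible growth of the gain in this time-triggered setting, even for linear plants.

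Our first contribution is a global version of \cite[Theorem 1]{RX19} with saturation and disturbances (Theorem \ref{thm-1}). We impose the Lyapunov conditions of \cite{RX19} only on the loop without quantization, and add two linear bounds on the Lyapunov function of the protocol. The delays are small, as in \cite{RX19}. No packet is lost, and the nodes know the transmission counter. We then design a quantizer with $B$ bits per packet, for every $B$ above an explicit threshold. It needs no bound on the initial state or on the disturbance, and it leaves the controller and the protocol unchanged. The condition on the MATI and the MAD is the quantization-free one of \cite{HTWN10}, which is implied by that of \cite{RX19}.

Our second contribution concerns the gain. Up to constants, the estimate of Theorem \ref{thm-1} exceeds the unquantized one only by a factor $(1+|\ln r|)^{\kappa}$ with $\kappa=O(1/B)$. The reason is that a node far out of range transmits the binary exponent of its error, digit by digit, instead of zooming out. Disturbances and other nodes can make such a message obsolete before it is complete. We handle this by a restart rule and a potential function that counts the packets spent on recovery.

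Our third contribution is a converse. For exponentially unstable linear plants, every scheme with $B$-bit packets incurs a logarithmic factor whose exponent is at least of order $1/B$ (Theorem \ref{thm-3}). For one node and a stabilizing static feedback, our quantizer also attains the best leading constant as $B\to\infty$ (Theorem \ref{thm-2} and Corollary \ref{cor-2}).

Several ingredients come from earlier work. The hybrid Lyapunov function is that of \cite{CTN07, HTWN10}, zooming is from \cite{BL00}, and describing an unbounded integer by a word of logarithmic length is classical \cite{E75}. The converse is a quantitative form of the counting argument in \cite{M06} and is related to the covering argument in \cite{MKH26}.

Section \ref{sec-preliminaries} fixes notation. Section \ref{sec-problem} describes the problem and the quantizer, and Section \ref{sec-model} gives the hybrid model. The stability results are proved in Section \ref{sec-stability}, and their assumptions are verified in Section \ref{sec-lyapunov}. Section \ref{sec-optimality} contains the converse. An example and conclusions follow in Sections \ref{sec-example} and \ref{sec-conclusion}.

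\section{Preliminaries}
\label{sec-preliminaries}

We write $|\cdot|$ for the Euclidean norm, $(x, y)$ for stacked vectors, and $\mathbb{N}:=\{0, 1, \ldots\}$. The classes $\mathcal{K}_{\infty}$ and $\mathcal{KL}$ have their usual meaning, and $\mathcal{K}_{0}:=\mathcal{K}_{\infty}\cup\{0\}$. A hybrid solution takes several values at a jump time. An estimate at time $t$ refers to all of them, and $\|d\|_{t}$ is the supremum of $|d|$ over all values taken up to time $t$. An initial value is the value before the first jump. The letter $C$ denotes positive constants that may change from line to line. They may depend on the system and the design parameters, but not on the solution or the inputs.

For $\kappa\geq0$, define $\Gamma_{\kappa}(0):=0$ and
\begin{equation*}
\Gamma_{\kappa}(r):=r(1+|\ln r|)^{\kappa}, \quad r>0.
\end{equation*}
Differentiation shows that $\Gamma_{\kappa}\in\mathcal{K}_{\infty}$ if $\kappa\leq1$. Moreover,
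\begin{equation}
\label{eq-gamma}
r\leq\Gamma_{\kappa}(r), \qquad \Gamma_{\kappa}(rr')\leq\Gamma_{\kappa}(r)\Gamma_{\kappa}(r').
\end{equation}

Suppose that the derivative of a locally Lipschitz function along a continuous vector field has a continuous upper bound almost everywhere. By the gradient formula \cite[Theorem 2.5.1]{C90}, the bound holds everywhere for the Clarke derivative. It therefore holds along solutions at almost all times. We use this fact without further comment.

\section{Problem Formulation}
\label{sec-problem}

\subsection{Tracking Problem of NQCSs}

The plant and the reference system are
\begin{align*}
\dot{x}_{\p}&=f_{\p}(x_{\p}, u, w), & y_{\p}&=g_{\p}(x_{\p}),\\
\dot{x}_{\rf}&=f_{\p}(x_{\rf}, u_{\f}, 0), & y_{\rf}&=g_{\p}(x_{\rf}).
\end{align*}
The feedforward input $u_{\f}$ is continuously differentiable. The disturbance $w$ is measurable and locally bounded, and no bound on it is known. With $y_{\df}:=y_{\p}-y_{\rf}$, the controller is
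\begin{equation*}
u=u_{\ct}+u_{\f}, \quad \dot{x}_{\ct}=f_{\ct}(x_{\ct}, y_{\df}), \quad u_{\ct}=g_{\ct}(x_{\ct}).
\end{equation*}
The maps $f_{\p}, f_{\ct}$ are continuous and $g_{\p}, g_{\ct}$ are of class $C^{1}$. For $w=0$ this is the setting of \cite{RX19}. The aim is to bound the tracking error $\eta:=x_{\p}-x_{\rf}$.

\subsection{Information Transmission over Quantizer and Network}
\label{subsec-quantizer}

The vector $z:=(y_{\df}, u_{\ct}, u_{\f})$ is divided among $l$ nodes. Node $j$ holds $z_{j}\in\mathbb{R}^{n_{j}}$, and $\bar{n}:=\max_{j}n_{j}$. The plant, the reference system and the controller use a networked version $\hat{z}$, which is constant between arrivals. The network-induced error is $e:=\hat{z}-z$. Its block at node $j$ is $e_{j}$, and its feedforward part is $e_{\f}$.

Packet $i\in\mathbb{N}$ is sent at time $t_{i}$, with $t_{0}=0$, and arrives at $t_{i}+\tau_{i}$. Its sender is $j=\pi(c, e)$, where $\pi$ is the scheduling protocol and $c$ counts the transmissions.

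\begin{assumption}
\label{asn-1}
For some $0<\varepsilon\leq h_{\mati}$ and $0\leq h_{\mad}\leq h_{\mati}$, every $i$ satisfies $\varepsilon\leq t_{i+1}-t_{i}\leq h_{\mati}$ and $0\leq\tau_{i}\leq\min\{h_{\mad}, t_{i+1}-t_{i}\}$. No packet is lost, and the encoders and decoders know $c$.
\end{assumption}

A common counter is also implicit in the zoom quantizer of \cite{RX19}, where every node rescales its range at every arrival. No node needs to read the packets of another node.

Each packet determines a vector $q\in\mathbb{R}^{n_{j}}$, and on arrival $\hat{z}_{j}$ is replaced by $\hat{z}_{j}-q$. The encoder keeps a copy of $\hat{z}_{j}$, so it knows $e_{j}$ when it transmits. The loop without quantization is the case $q=e_{j}$.

Our quantizer has a zoom-in factor $\omega\in(0, 1)$, a zoom-out factor $\Omega\geq2$, and integer parameters $N\geq1$ and $B$ with
\begin{equation}
\label{eq-alphabet}
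B\geq4, \qquad (2N+1)^{\bar{n}}<2^{B-1}.
\end{equation}
Put $P:=2^{B-3}$. The \emph{codeword} of an integer $k$ is the base-$P$ expansion of $2k$ if $k\geq0$, and of $-2k-1$ if $k<0$. Its length $\ell(k)$ satisfies
\begin{equation}
\label{eq-length}
1\leq\ell(k)\leq1+\log_{P}(1+2|k|).
\end{equation}

Encoder $j$ stores a range $\mu_{j}\geq0$, a discounted peak value $\psi_{j}\geq0$, and a queue of $Q_{j}$ digits waiting to be sent. Initially the queue is empty and $\psi_{j}=\mu_{j}$. The initial range is known to the decoder and is otherwise arbitrary; it may be zero. Define the \emph{backlog}
\begin{equation*}
\Phi_{j}:=Q_{j}+\log_{\Omega}(\psi_{j}/\mu_{j})
\end{equation*}
when $\psi_{j}>0$, with $\Phi_{j}:=\infty$ if $\mu_{j}=0$. It estimates the number of packets needed to empty the queue and then zoom out to $\psi_{j}$. When node $j$ is scheduled, the following operations are carried out in order, with $v:=e_{j}$.

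\begin{enumerate}[(Q1)]
\item Replace $\psi_{j}$ by $\max\{\psi_{j}, |v|\}$.
\item If $\psi_{j}>0$, let $k:=\lceil\log_{2}(\Omega\psi_{j})\rceil$. If also $\Phi_{j}>\ell(k)$, set $\mu_{j}:=2^{k}$ and replace the queue by the codeword of $k$. We call this a \emph{reload}.
\item Send one packet, chosen as follows.
\begin{enumerate}[(a)]
\item If the queue is not empty, remove its first digit and send it, with two flags that tell whether it begins and whether it ends a codeword. Here $q:=0$.
\item If the queue is empty and $\psi_{j}>\mu_{j}$, send a zoom-out symbol and replace $\mu_{j}$ by $\Omega\mu_{j}$. Here $q:=0$.
\item Otherwise $|v|\leq\mu_{j}$. Round each entry of $Nv/\mu_{j}$ toward zero and send the resulting integer vector (zero if $\mu_{j}=0$). Here $q$ is $\mu_{j}/N$ times this vector.
\end{enumerate}
\item Multiply the ranges and peak values of all nodes by $\omega$.
\end{enumerate}

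Packets of type (c) are \emph{regular}, and the others are \emph{escape packets}. By \eqref{eq-alphabet}, there are at most $4P+1+(2N+1)^{\bar{n}}\leq2^{B}$ symbols, so each packet has $B$ bits.

The decoder needs $\mu_{j}$ only when the queue is empty. After the last digit of a codeword it knows $k$ and the number of transmissions since the first digit, so it can compute $\mu_{j}$. It discards an unfinished codeword when a new one begins. All other changes of $\mu_{j}$ are announced by a zoom-out symbol or determined by $c$.

Let $\nu:=v-q$ be the quantization error. The inequality $\mu_{j}\leq2\Omega\psi_{j}$ holds initially and is preserved by each operation. Together with the rounding rule, this gives
\begin{align}
\label{eq-q1}
&\mu_{j}\leq2\Omega\psi_{j}, \quad |\nu|\leq|v| && \text{always},\\
\label{eq-q2}
&|\nu|\leq2\Omega\sqrt{\bar{n}}\,\psi_{j}/N && \text{for regular packets}.
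\end{align}

The next lemma limits the number of escape packets and does not depend on the plant. \emph{Step $i$} means the transmission of packet $i$. A \emph{run} of a set of steps is a maximal block of consecutive steps in that set.

\begin{lemma}
\label{lem-1}
Suppose that node $j$ sends an escape packet at step $i_{1}$. Let $\hat{\psi}>0$ be its peak value after (Q1) at that step, and let $k$ be the integer in (Q2). Let $I>i_{1}$, and suppose that $\psi_{j}\leq R\omega^{i-i_{1}}\hat{\psi}$ after (Q1) at every step $i\in[i_{1}, I)$. Then:
\begin{enumerate}[i)]
\item node $j$ sends at most $\ell(k)+2+\log_{\Omega}R$ escape packets in $[i_{1}, I)$;
\item if $l=1$, these packets form at most $2+\log_{\Omega}R$ runs.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
At step $i$, write $\tilde{\psi}:=\omega^{i_{1}-i}\psi_{j}$ and $\tilde{\mu}:=\omega^{i_{1}-i}\mu_{j}$. This scaling cancels (Q4). Thus $\tilde{\psi}$ changes only in (Q1), is nondecreasing, and lies in $[\hat{\psi}, R\hat{\psi}]$. In particular, $R\geq1$.

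i) A reload makes $\mu_{j}\geq\psi_{j}$, so it leaves a backlog no larger than the length of the new codeword. Hence (Q2) never increases $\Phi_{j}$, and $\Phi_{j}\leq\ell(k)$ after (Q2) at step $i_{1}$. The later executions of (Q1) increase $\Phi_{j}$ by at most $\log_{\Omega}R$ in total. Each escape packet of node $j$ lowers $\Phi_{j}$ by exactly one, and nothing else changes it. Finally, \eqref{eq-q1} gives $\Phi_{j}\geq-\log_{\Omega}(2\Omega)\geq-2$ at all times. The bound follows.

ii) Suppose that there are $n'\geq2$ runs. For $2\leq s\leq n'$, let $\tilde{\mu}_{s}$ be the value of $\tilde{\mu}$ just before run $s$. The preceding packet is regular, so the queue is empty and $\tilde{\mu}_{s}\geq\hat{\psi}$. After (Q1) in the first step of the run we have $\tilde{\psi}>\tilde{\mu}_{s}$, since otherwise $\Phi_{j}\leq0$ and the packet would be regular. Thus $\hat{\psi}\leq\tilde{\mu}_{s}<R\hat{\psi}$.

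If run $s$ contains a reload, its last reload gives $\tilde{\mu}\geq\Omega\tilde{\psi}>\Omega\tilde{\mu}_{s}$, and $\tilde{\mu}$ does not decrease in the rest of the run. If it contains none, it consists of zoom-out symbols. Regular steps do not change $\tilde{\mu}$. In both cases $\tilde{\mu}_{s+1}\geq\Omega\tilde{\mu}_{s}$ for $s<n'$. Therefore $\Omega^{n'-2}\leq R$.
\end{IEEEproof}

\section{Development of System Model}
\label{sec-model}

Let $x:=(\eta, x_{\ct}, x_{\rf})$ and $\zeta:=(u_{\f}, \dot{u}_{\f}, w)$. Substituting $\hat{z}=z+e$ and using $\dot{e}=-\dot{z}$ gives, between jumps,
\begin{equation}
\label{eq-flow}
\dot{x}=f(x, e, \zeta), \qquad \dot{e}=g_{e}(x, e, \zeta),
\end{equation}
with continuous $f$ and $g_{e}$. Only this form is used below. Signals that are available locally may therefore be omitted from $z$, and a static controller placed at the actuator is covered as well.

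Following \cite{HTWN10, RX19}, we add a memory $m$ for the packet in transit, a timer $\tau$, and a variable $b\in\{0, 1\}$ that equals one while a packet is in transit. Flow is allowed when $b=0$ and $\tau\in[0, h_{\mati}]$, or when $b=1$ and $\tau\in[0, h_{\mad}]$. During flow, \eqref{eq-flow} holds, $\dot{\tau}=1$, and the other variables are constant.

Let $E_{j}$ embed $\mathbb{R}^{n_{j}}$ as the $j$th block of $e$. A transmission is allowed when $b=0$ and $\tau\in[\varepsilon, h_{\mati}]$. It executes (Q1)--(Q4) for $j=\pi(c, e)$ and sets
\begin{equation}
\label{eq-transmit}
(m, \tau, c, b)^{+}=(-E_{j}e_{j}+E_{j}\nu,\ 0,\ c+1,\ 1).
\end{equation}
An arrival is allowed when $b=1$, and it sets
\begin{equation}
\label{eq-arrive}
(e, m, b)^{+}=(e+m,\ -e-m,\ 0).
\end{equation}
We call this hybrid system $\mathcal{H}$. Its solutions start with a transmission at time zero, from arbitrary values of $x$, $e$, $m$, $c$ and $\mu:=(\mu_{1}, \ldots, \mu_{l})$.

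Fix a subvector $\chi$ of $x$ that contains $\eta$, and put $\xi:=(\chi, e, m, \mu)$. The choice in \cite{RX19} is $\chi=x$. The choice $\chi=(\eta, x_{\ct})$ requires no stability of the reference. Fix also a continuous function $d$ of $(e, \zeta)$, which plays the role of the input. The choice $d=(e_{\f}, w)$ extends the input of \cite{RX19}, and $d=(\dot{u}_{\f}, w)$ is purely exogenous.

\begin{definition}
The system $\mathcal{H}$ is \emph{ISS from $d$ to $(\chi, e, \mu)$} if there are $\beta\in\mathcal{KL}$ and $\varphi\in\mathcal{K}_{\infty}$ such that every solution satisfies
\begin{equation*}
|(\chi(t), e(t), \mu(t))|\leq\beta(|\xi(0)|, t)+\varphi(\|d\|_{t})
\end{equation*}
on its domain.
\end{definition}

At most $2+2t/\varepsilon$ jumps occur up to time $t$, so decay in $t$ also gives decay in the number of jumps.

\section{Stability Analysis}
\label{sec-stability}

The following assumptions do not involve the quantizer. They are required for all values of the variables, unless stated otherwise.

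\begin{assumption}
\label{asn-2}
There are a function $W(e, m, c, b)\geq0$, locally Lipschitz in $e$, constants $M_{1}, M_{2}>0$ and $\lambda\in[0, 1)$, and $\alpha_{1W}, \ldots, \alpha_{4W}\in\mathcal{K}_{0}$ such that, with $j=\pi(c, e)$ and for all $\nu\in\mathbb{R}^{n_{j}}$,
\begin{align}
\label{eq-w1}
&|e|\leq M_{1}W(e, m, c, b)+\alpha_{1W}(|d|),\\
\label{eq-w2}
&W(e, m, c, b)\leq\alpha_{2W}(|(e, m)|),\\
&W(e, -E_{j}e_{j}+E_{j}\nu, c+1, 1)\nonumber\\
\label{eq-w3}
&\qquad\leq\lambda W(e, m, c, 0)+M_{2}|\nu|+\alpha_{3W}(|d|),\\
&W(e+m, -e-m, c, 0)\nonumber\\
\label{eq-w4}
&\qquad\leq W(e, m, c, 1)+\alpha_{4W}(|d|).
\end{align}
\end{assumption}

\begin{assumption}
\label{asn-3}
For $b\in\{0, 1\}$ there are $L_{b}\geq0$, a continuous function $H_{b}\geq0$ and $\sigma_{bW}\in\mathcal{K}_{0}$ such that, for almost all $e$,
\begin{equation*}
\langle\nabla_{e}W, g_{e}(x, e, \zeta)\rangle\leq L_{b}W+H_{b}(x)+\sigma_{bW}(|d|).
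\end{equation*}
\end{assumption}

\begin{assumption}
\label{asn-4}
There are a locally Lipschitz function $V$, functions $\alpha_{1V}, \alpha_{2V}, \sigma_{bV}\in\mathcal{K}_{\infty}$ and constants $\rho_{b}, \theta_{b}, \gamma_{b}>0$ such that $\alpha_{1V}(|\chi|)\leq V(x)\leq\alpha_{2V}(|\chi|)$ and, for almost all $x$,
\begin{align*}
\langle\nabla V(x), f(x, e, \zeta)\rangle&\leq-\rho_{b}V(x)-H^{2}_{b}(x)\\
&\quad+(\gamma^{2}_{b}-\theta_{b})W^{2}+\sigma_{bV}(|d|).
\end{align*}
\end{assumption}

These are Assumptions 4--6 of \cite{RX19}, written for the loop without quantization, with two additions. The bound \eqref{eq-w1} is linear in $W$, and \eqref{eq-w3} allows a perturbation $\nu$ at a linear cost. Both hold for the Lipschitz, uniformly globally exponentially stable protocols on which the constructions in \cite{RX19} are based; see Section \ref{sec-lyapunov}.

The tradeoff between the MATI and the MAD is expressed by positive $C^{1}$ functions $p_{0}$ on $[0, h_{\mati}]$ and $p_{1}$ on $[0, h_{\mad}]$ such that
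\begin{subequations}
\label{eq-clock}
\begin{align}
\label{eq-clock1}
\dot{p}_{b}&\leq-2L_{b}p_{b}-p^{2}_{b}-\gamma^{2}_{b}, && b\in\{0, 1\},\\
\label{eq-clock2}
p_{0}(\tau)&\geq\lambda^{2}p_{1}(0), && \tau\in[0, h_{\mati}],\\
\label{eq-clock3}
p_{1}(\tau)&\geq p_{0}(\tau), && \tau\in[0, h_{\mad}].
\end{align}
\end{subequations}
This is the condition of \cite{HTWN10}, stated with a differential inequality. If $\bar{\phi}_{0}, \bar{\phi}_{1}$ satisfy the conditions of \cite[Theorem 1]{RX19}, then $p_{b}=\gamma_{b}\bar{\phi}_{b}$ satisfies \eqref{eq-clock}. The factors $1+\varrho_{b}>1$ in those conditions are not needed here.

Let $0<\underline{p}\leq\bar{p}$ be lower and upper bounds for $p_{0}$ and $p_{1}$. Define
\begin{gather*}
F:=2M_{1}/\sqrt{\underline{p}}, \qquad G:=M_{2}\sqrt{\bar{p}},\\
\bar{\rho}:=\frac{1}{2}\min_{b}\min\Big\{\rho_{b}, \frac{\theta_{b}}{2\bar{p}}\Big\}, \qquad
\delta:=\frac{1-\exp(-\bar{\rho}\varepsilon)}{3},
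\end{gather*}
and the $\mathcal{K}_{\infty}$ functions
\begin{align*}
\sigma&:=\max_{b}\big(\sigma_{bV}+2\bar{p}^{2}\sigma^{2}_{bW}/\theta_{b}\big),\\
\Delta&:=2\sqrt{h_{\mati}\sigma}+\sqrt{\bar{p}}\,(\alpha_{3W}+\alpha_{4W})+2\alpha_{1W}/F,\\
\alpha_{0}(r)&:=\big(\alpha_{2V}(r)+\bar{p}\,\alpha^{2}_{2W}(r)\big)^{1/2}+r/F.
\end{align*}
From now on the quantizer is tuned by
\begin{equation}
\label{eq-tuning}
\omega:=1-\delta, \qquad N:=\big\lceil2\Omega FG\sqrt{\bar{n}}/\delta\big\rceil.
\end{equation}

\begin{theorem}
\label{thm-1}
Let Assumptions \ref{asn-1}--\ref{asn-4} and \eqref{eq-clock} hold. Take $\Omega:=\max\{2, ((1+FG)/\omega)^{3l}\}$ in \eqref{eq-tuning}. Let $B$ be any integer that satisfies \eqref{eq-alphabet} and
\begin{equation*}
\kappa:=\frac{2l\log_{2}(1+FG)}{B-3}\leq1.
\end{equation*}
Then there are $C, \tilde{\rho}>0$ such that every solution of $\mathcal{H}$ satisfies, on its domain,
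\begin{align}
\label{eq-main}
&\sqrt{V(x(t))}+|e(t)|+|\mu(t)|\nonumber\\
&\quad\leq C\exp(-\tilde{\rho}t)\,\Gamma_{\kappa}\big(\alpha_{0}(|\xi(0)|)\big)+C\,\Gamma_{\kappa}\big(\Delta(\|d\|_{t})\big).
\end{align}
In particular, $\mathcal{H}$ is ISS from $d$ to $(\chi, e, \mu)$, with no restriction on the initial state or on the size of the input.
\end{theorem}

The proof uses two more lemmas, in which Assumptions \ref{asn-1}--\ref{asn-4} and \eqref{eq-clock} are in force. The first is the Lyapunov computation of \cite{CTN07, HTWN10, RX19}, with $\nu$ kept as an input. Put
\begin{equation*}
S:=\big(V(x)+p_{b}(\tau)W^{2}(e, m, c, b)\big)^{1/2}.
\end{equation*}
Let $S_{i}$ be its value just before step $i$, and let $v_{i}, \nu_{i}$ be the values of $v, \nu$ at that step. \emph{Cycle $i$} lasts from just before step $i$ until just before step $i+1$.

\begin{lemma}
\label{lem-2}
As long as $|d|\leq D$, we have
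\begin{align}
\label{eq-s1}
|e|&\leq F\max\{S, \Delta(D)\},\\
\label{eq-s2}
S&\leq S_{i}+G|\nu_{i}|+\Delta(D) \quad\text{during cycle } i,\\
\label{eq-s3}
S_{i+1}&\leq(1-3\delta)S_{i}+G|\nu_{i}|+\Delta(D).
\end{align}
\end{lemma}

\begin{IEEEproof}
By \eqref{eq-w1}, $|e|\leq FS/2+F\Delta(D)/2$, which gives \eqref{eq-s1}.

During flow, Assumptions \ref{asn-3} and \ref{asn-4} and \eqref{eq-clock1} give, at almost all times,
\begin{align*}
\tfrac{\mathrm{d}}{\mathrm{d}t}S^{2}&\leq-\rho_{b}V-\theta_{b}W^{2}-(H_{b}-p_{b}W)^{2}\\
&\quad+2p_{b}W\sigma_{bW}(D)+\sigma_{bV}(D)\\
&\leq-2\bar{\rho}S^{2}+\sigma(D).
\end{align*}
The last line uses $2p_{b}W\sigma_{bW}\leq\theta_{b}W^{2}/2+2\bar{p}^{2}\sigma^{2}_{bW}/\theta_{b}$. On a flow interval $[t', t]$ it follows that
\begin{equation*}
S(t)\leq\exp(-\bar{\rho}(t-t'))S(t')+\sqrt{h_{\mati}\sigma(D)}.
\end{equation*}

At a transmission, \eqref{eq-w3}, the triangle inequality in $\mathbb{R}^{2}$ and \eqref{eq-clock2} give
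\begin{align*}
S^{+}&\leq\big(V+\lambda^{2}p_{1}(0)W^{2}\big)^{1/2}+\sqrt{\bar{p}}\,\big(M_{2}|\nu_{i}|+\alpha_{3W}(D)\big)\\
&\leq S+G|\nu_{i}|+\sqrt{\bar{p}}\,\alpha_{3W}(D).
\end{align*}
At an arrival, \eqref{eq-w4} and \eqref{eq-clock3} give $S^{+}\leq S+\sqrt{\bar{p}}\,\alpha_{4W}(D)$ in the same way. A complete cycle consists of these two jumps and two flow intervals of total length at least $\varepsilon$. Combining the estimates proves \eqref{eq-s2} and \eqref{eq-s3}.
\end{IEEEproof}

Let $Z_{i}:=\max\{S_{i}, \psi_{1}/F, \ldots, \psi_{l}/F\}$, evaluated just before step $i$. Suppose that $|d|\leq D$ and
\begin{equation}
\label{eq-level}
\max\{Z_{i}, \Delta(D)/\delta\}\leq Y.
\end{equation}
Then \eqref{eq-s1} shows that, after (Q1) at step $i$,
\begin{equation}
\label{eq-peak}
|v_{i}|\leq FY, \qquad \psi_{j}\leq FY \quad\text{for all } j.
\end{equation}
By \eqref{eq-s3} and (Q4), we obtain
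\begin{equation}
\label{eq-onestep}
Z_{i+1}\leq\max\{(1-2\delta)Y+G|\nu_{i}|,\ \omega Y\}.
\end{equation}

The next lemma is the main step. It bounds the total growth caused by escape packets in terms of the growth during one run.

\begin{lemma}
\label{lem-3}
Let $\Omega\geq2$, and let \eqref{eq-alphabet} and \eqref{eq-tuning} hold. Let $K\geq1$ and $\Lambda>1$, with $K=1$ or $l=1$. Suppose that
\begin{equation}
\label{eq-growth}
Z_{i+s}\leq K\Lambda^{s}Y
\end{equation}
whenever $|d|\leq D$, \eqref{eq-level} holds, $s\geq1$, and the packets $i, \ldots, i+s-1$ are all escape packets. Put
\begin{equation*}
\varsigma:=\frac{\ln(\Lambda/\omega)}{\ln\Lambda}, \quad
\varpi:=\frac{\varsigma\ln(K\Lambda^{l})}{\ln\Omega}, \quad
\kappa_{0}:=\frac{l\log_{2}\Lambda}{B-3}.
\end{equation*}
If $\varpi<1$ and $\kappa_{0}/(1-\varpi)<\kappa\leq1$, then \eqref{eq-main} holds for some $C, \tilde{\rho}>0$.
\end{lemma}

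\begin{IEEEproof}
Fix a point of a solution, at time $t$ and in cycle $I$. Put $D:=\|d\|_{t}$, and write $\Delta$ for $\Delta(D)$.

\textbf{Part 1: a comparison sequence.} Let $i_{0}$ be the largest index in $[0, I]$ with $Z_{i_{0}}\leq\Delta/\delta$, and let $i_{0}:=0$ if there is none. Put $Y_{*}:=\max\{Z_{i_{0}}, \Delta/\delta\}$. Then
\begin{equation}
\label{eq-cases}
Y_{*}=\Delta/\delta, \quad\text{or}\quad i_{0}=0 \text{ and } Y_{*}=Z_{0}.
\end{equation}
Also, $Z_{i}>\Delta/\delta$ for $i_{0}<i\leq I$. If $Y_{*}=0$, then \eqref{eq-q1}, \eqref{eq-peak} and \eqref{eq-onestep} give $Z_{I}=0$, and \eqref{eq-ZI} below is trivial. So assume $Y_{*}>0$.

Starting from $Y_{i_{0}}:=Y_{*}$, we define numbers $Y_{i}$ and classify the steps recursively. Step $i\in[i_{0}, I)$ is \emph{critical} if its packet is an escape packet and its sender has, at some step $i'\in[i_{0}, i]$, sent an escape packet with $|v_{i'}|>\delta Y_{i'}/G$. Set
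\begin{equation*}
Y_{i+1}:=\begin{cases}
\omega Y_{i}, & i \text{ is not critical},\\
K\Lambda Y_{i}, & i \text{ begins a run of critical steps},\\
\Lambda Y_{i}, & \text{otherwise}.
\end{cases}
\end{equation*}
We claim that
\begin{equation}
\label{eq-envelope}
\max\{Z_{i}, \Delta/\delta\}\leq Y_{i}, \quad i_{0}\leq i\leq I.
\end{equation}
This holds at $i_{0}$. Suppose that it holds up to some $i<I$. Since $Z_{i+1}>\Delta/\delta$, it suffices to show $Z_{i+1}\leq Y_{i+1}$.

If step $i$ is not critical, then its packet is regular or $|v_{i}|\leq\delta Y_{i}/G$. In the first case, \eqref{eq-q2}, \eqref{eq-tuning} and \eqref{eq-peak} give $G|\nu_{i}|\leq\delta Y_{i}$. In the second case, \eqref{eq-q1} gives the same bound. Hence $Z_{i+1}\leq\omega Y_{i}$ by \eqref{eq-onestep}. If step $i$ is critical, apply \eqref{eq-growth} from the first step of its run. This proves \eqref{eq-envelope}.

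\textbf{Part 2: counting the critical steps.} Suppose that $[i_{0}, I)$ contains $n$ critical steps, in $n'$ runs, and $T$ other steps. Put
\begin{equation*}
J:=K^{n'}\Lambda^{n}, \qquad X:=(1+|\ln Y_{*}|)(1+T).
\end{equation*}
Then $Y_{I}=Y_{*}\omega^{T}J$. Since $\omega^{-1}=\Lambda^{\varsigma-1}$, we have $\omega^{-n}\leq J^{\varsigma-1}$. For $i_{0}\leq i'\leq i\leq I$ it follows that
\begin{equation}
\label{eq-ratios}
Y_{*}\omega^{T}\leq Y_{i}\leq Y_{*}J, \qquad Y_{i}\leq J^{\varsigma}\omega^{i-i'}Y_{i'}.
\end{equation}
Fix $\kappa'$ with $\kappa_{0}/(1-\varpi)<\kappa'<\kappa$. We show that
\begin{equation}
\label{eq-J}
J\leq CX^{\kappa'}.
\end{equation}
This is clear if $n=0$, so let $n\geq1$.

Consider a node that has a critical step, and let $i_{1}$ be its first one. Its critical steps are exactly the steps in $[i_{1}, I)$ at which it sends an escape packet. By the definition of a critical step and \eqref{eq-peak}, its peak value $\hat{\psi}$ at step $i_{1}$ satisfies
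\begin{equation}
\label{eq-hatpsi}
\delta Y_{i_{1}}/G<\hat{\psi}\leq FY_{i_{1}}.
\end{equation}
By \eqref{eq-peak}, \eqref{eq-ratios} and \eqref{eq-hatpsi}, Lemma \ref{lem-1} applies with $R=(FG/\delta)J^{\varsigma}$. Moreover, \eqref{eq-ratios} and \eqref{eq-hatpsi} show that $k=\lceil\log_{2}(\Omega\hat{\psi})\rceil$ satisfies
\begin{equation*}
1+2|k|\leq C(1+|\ln Y_{*}|+T+\ln J)\leq CX(1+\ln J).
\end{equation*}
Using \eqref{eq-length} and summing over at most $l$ nodes, we get
\begin{equation*}
n\leq l\log_{P}\big(X(1+\ln J)\big)+l\varsigma\log_{\Omega}J+C.
\end{equation*}
If $l=1$, Lemma \ref{lem-1} also gives $n'\leq\varsigma\log_{\Omega}J+C$. If $l>1$, then $\ln K=0$. In both cases, substitution into $\ln J=n\ln\Lambda+n'\ln K$ yields
\begin{equation*}
(1-\varpi)\ln J\leq\kappa_{0}\ln X+\kappa_{0}\ln(1+\ln J)+C.
\end{equation*}
Since $1-\varpi-\kappa_{0}/\kappa'>0$, every $J\geq1$ satisfies
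\begin{equation*}
\kappa_{0}\ln(1+\ln J)\leq(1-\varpi-\kappa_{0}/\kappa')\ln J+C.
\end{equation*}
The last two inequalities give \eqref{eq-J}.

\textbf{Part 3: the decay estimate.} Fix $\vartheta\in(0, 1/2]$ with $\kappa'(1+\vartheta(\varsigma-1))\leq\kappa$. Since $T+n=I-i_{0}$,
\begin{equation*}
\omega^{T}\leq\omega^{T/2}\omega^{\vartheta T}\leq\omega^{T/2}\omega^{\vartheta(I-i_{0})}J^{\vartheta(\varsigma-1)}.
\end{equation*}
The quantity $(1+T)^{\kappa}\omega^{T/2}$ is bounded in $T$. Hence \eqref{eq-envelope} and \eqref{eq-J} give
\begin{equation}
\label{eq-ZI}
Z_{I}\leq C\omega^{\vartheta(I-i_{0})}\Gamma_{\kappa}(Y_{*}).
\end{equation}
By \eqref{eq-cases} and \eqref{eq-gamma},
\begin{equation}
\label{eq-sampled}
\max\{Z_{I}, \Delta\}\leq C\omega^{\vartheta I}\Gamma_{\kappa}(Z_{0})+C\Gamma_{\kappa}(\Delta).
\end{equation}

It remains to pass to the chosen point of cycle $I$. We have $|\nu_{I}|\leq|v_{I}|\leq F\max\{Z_{I}, \Delta\}$. Thus \eqref{eq-s2}, \eqref{eq-s1} and \eqref{eq-q1} bound each of $S$, $|e|$ and $|\mu|$ at that point by $C\max\{Z_{I}, \Delta\}$. Furthermore, $\sqrt{V}\leq S$, $Z_{0}\leq\alpha_{0}(|\xi(0)|)$ and $t\leq(I+1)h_{\mati}$. So \eqref{eq-sampled} implies \eqref{eq-main} with $\tilde{\rho}:=\vartheta\ln(1/\omega)/h_{\mati}$.
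\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm-1}]
Under \eqref{eq-level}, we have $|\nu_{i}|\leq|v_{i}|\leq FY$, so \eqref{eq-onestep} gives $Z_{i+1}\leq(1+FG)Y$. By iteration, \eqref{eq-growth} holds with $K=1$ and $\Lambda=1+FG$. The choice of $\Omega$ gives $\varpi=l\ln(\Lambda/\omega)/\ln\Omega\leq1/3$. Hence $\kappa=2\kappa_{0}>\kappa_{0}/(1-\varpi)$, and Lemma \ref{lem-3} gives \eqref{eq-main}. ISS follows from $|\chi|\leq\alpha^{-1}_{1V}(V(x))$ and the inequality $\alpha(r+r')\leq\alpha(2r)+\alpha(2r')$ for $\alpha\in\mathcal{K}_{\infty}$.
\end{IEEEproof}

\begin{remark}
Without quantization, iterating \eqref{eq-s3} gives the bound \eqref{eq-main} on $\sqrt{V}+|e|$ with $\kappa=0$. Finite packets and saturation thus cost a logarithmic factor and a change of the constants $C$ and $\tilde{\rho}$. They do not alter \eqref{eq-clock}. Unlike \cite[Theorem 1]{RX19}, which concerns any quantizer that meets its contraction hypothesis, Theorem \ref{thm-1} concerns the quantizer of Subsection \ref{subsec-quantizer}.
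\hfill $\square$
\end{remark}

\begin{corollary}
\label{cor-1}
In Theorem \ref{thm-1}, suppose that $\alpha_{1V}, \alpha_{2V}, \sigma_{bV}$ are multiples of $r^{2}$ and that $\alpha_{1W}, \ldots, \alpha_{4W}, \sigma_{bW}$ are linear. Then
\begin{align}
\label{eq-linear}
|(\chi(t), e(t), \mu(t))|&\leq C\exp(-\tilde{\rho}t)\,\Gamma_{\kappa}(|\xi(0)|)\nonumber\\
&\quad+C\,\Gamma_{\kappa}(\|d\|_{t}).
\end{align}
\end{corollary}

\begin{IEEEproof}
The functions $\alpha_{0}$ and $\Delta$ are linear, and $|\chi|\leq C\sqrt{V}$. Apply \eqref{eq-gamma} to \eqref{eq-main}.
\end{IEEEproof}

The exponent in Theorem \ref{thm-1} depends on the Lyapunov functions. For one node and long packets, only the growth rate of the loop without updates matters.

\begin{theorem}
\label{thm-2}
Let $l=1$. Let Assumptions \ref{asn-1}--\ref{asn-4} and \eqref{eq-clock} hold, with comparison functions as in Corollary \ref{cor-1}. Suppose that, for some $a, K_{0}>0$, every solution of the differential equations \eqref{eq-flow} satisfies
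\begin{equation}
\label{eq-open}
|(\chi(t), e(t))|\leq K_{0}\exp(at)\big(|(\chi(0), e(0))|+\|d\|_{t}\big).
\end{equation}
Then for every $\bar{\kappa}>ah_{\mati}/\ln2$ there is $\Omega$ such that, with the tuning \eqref{eq-tuning} and all sufficiently large $B$, the estimate \eqref{eq-linear} holds with $\kappa=\bar{\kappa}/B$.
\end{theorem}

\begin{IEEEproof}
Put $\Lambda:=\exp(ah_{\mati})$. We first verify \eqref{eq-growth}; the constants in this paragraph do not depend on $\Omega$, $N$ or $B$. Suppose that \eqref{eq-level} holds. The function $\Delta$ is linear with positive slope, so $D\leq CY$. Just before step $i$, we also have $|\chi|\leq CY$ and $|e|\leq FY$. An escape packet sets $m=0$ by \eqref{eq-transmit}. By \eqref{eq-arrive}, its arrival leaves $(x, e)$ unchanged and sets $m=-e$. During $s$ consecutive cycles with escape packets, $(x, e)$ therefore follows \eqref{eq-flow} for a time of at most $sh_{\mati}$. By \eqref{eq-open}, $|(\chi, e)|\leq C\Lambda^{s}Y$ throughout. The final values of $|m|$ and $\psi_{1}$ obey a bound of the same form. The upper bounds on $V$ and $W$ now give \eqref{eq-growth} for some $K\geq1$.

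Since $K$, $\Lambda$ and $\omega$ do not depend on $\Omega$, we can choose $\Omega$ so large that $\varpi<1$ and $\log_{2}\Lambda<(1-\varpi)\bar{\kappa}$. This fixes $N$. For all large $B$, \eqref{eq-alphabet} holds and
\begin{equation*}
\frac{\log_{2}\Lambda}{(1-\varpi)(B-3)}<\frac{\bar{\kappa}}{B}\leq1.
\end{equation*}
Lemma \ref{lem-3} gives \eqref{eq-main}, and \eqref{eq-linear} follows as in Corollary \ref{cor-1}.
\end{IEEEproof}

\section{On the Existence of Lyapunov Functions}
\label{sec-lyapunov}

\subsection{Time-Scheduling Protocols}

Consider a protocol that has a Lyapunov function $\bar{W}(e, c)$ in the sense of \cite{NT04, HTWN10}. That is, $\bar{W}$ is $M$-Lipschitz in $e$ and, with $j=\pi(c, e)$,
\begin{equation}
\label{eq-uges}
\begin{gathered}
a_{1}|e|\leq\bar{W}(e, c)\leq M|e|,\\
\bar{W}(e-E_{j}e_{j}, c+1)\leq\lambda\bar{W}(e, c),\\
\bar{W}(e, c+1)\leq\lambda_{2}\bar{W}(e, c),
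\end{gathered}
\end{equation}
where $a_{1}>0$, $\lambda\in(0, 1)$ and $\lambda_{2}\geq1$.

The Try-Once-Discard protocol serves a node with the largest $|e_{j}|$. It satisfies \eqref{eq-uges} with $\bar{W}=|e|$ and $a_{1}=M=\lambda_{2}=1$. The Round-Robin protocol serves the nodes cyclically. It satisfies \eqref{eq-uges} with $\bar{W}^{2}=\sum_{j}k_{j}(c)|e_{j}|^{2}$, $a_{1}=1$ and $M=\lambda_{2}=\sqrt{l}$, where $k_{j}(c)\in\{1, \ldots, l\}$ is the position of node $j$ in the coming order of service. For both protocols, any $\lambda\in(0, 1)$ with $\lambda^{2}\geq(l-1)/l$ can be used.

\subsection{Construction of Lyapunov Functions}

The function $W$ below is the one constructed in \cite{HTWN10}. We check that it has the additional properties needed here.

\begin{proposition}
\label{prop-1}
Let \eqref{eq-uges} hold, and suppose that
\begin{equation*}
|g_{e}(x, e, \zeta)|\leq\bar{m}(x)+M_{e}|e|+M_{d}|d|
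\end{equation*}
for a continuous $\bar{m}\geq0$ and constants $M_{e}, M_{d}\geq0$. Then
\begin{equation*}
W(e, m, c, b):=\max\big\{(\lambda/\lambda_{2})^{b}\bar{W}(e, c),\ \bar{W}(e+m, c)\big\}
\end{equation*}
satisfies Assumptions \ref{asn-2} and \ref{asn-3} with linear comparison functions and
\begin{gather*}
M_{1}=\lambda_{2}/(\lambda a_{1}), \qquad M_{2}=M,\\
L_{b}=(\lambda_{2}/\lambda)^{b}MM_{e}/a_{1}, \qquad H_{b}=M\bar{m}.
\end{gather*}
Suppose in addition that $\bar{m}(x)\leq M_{x}|\chi|$, and that a $C^{1}$ function $V_{0}$ lies between two positive multiples of $|\chi|^{2}$ and satisfies $\langle\nabla V_{0}, f\rangle\leq-|\chi|^{2}+C(|e|^{2}+|d|^{2})$. Then Assumption \ref{asn-4} holds with quadratic comparison functions, and \eqref{eq-clock} can be met whenever $h_{\mati}\geq h_{\mad}$ are small enough.
\end{proposition}

\begin{IEEEproof}
We have $a_{1}(\lambda/\lambda_{2})^{b}|e|\leq W\leq\sqrt{2}M|(e, m)|$, which gives \eqref{eq-w1} and \eqref{eq-w2}. On the left side of \eqref{eq-w3}, the first term of the maximum is at most $\lambda\bar{W}(e, c)$. The second is at most $\lambda\bar{W}(e, c)+M|\nu|$. Since $\bar{W}(e, c)\leq W(e, m, c, 0)$, \eqref{eq-w3} follows. The left side of \eqref{eq-w4} equals $\bar{W}(e+m, c)$, which is at most $W(e, m, c, 1)$. Thus Assumption \ref{asn-2} holds with $\alpha_{1W}=\alpha_{3W}=\alpha_{4W}=0$. Since $W$ is $M$-Lipschitz in $e$, its derivative along $g_{e}$ is at most $M|g_{e}|$. This gives Assumption \ref{asn-3} with $\sigma_{bW}(r)=MM_{d}r$.

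For $V:=(1+M^{2}M^{2}_{x})V_{0}$, we have
\begin{equation*}
\langle\nabla V, f\rangle\leq-|\chi|^{2}-H^{2}_{b}+C(W^{2}+|d|^{2}),
\end{equation*}
which gives Assumption \ref{asn-4}. Finally, solve \eqref{eq-clock1} with equality from $p_{0}(0)=1$ and $p_{1}(0)=1/\lambda$. The inequalities \eqref{eq-clock2} and \eqref{eq-clock3} are strict at $\tau=0$, so they hold for small $\tau$.
\end{IEEEproof}

\section{On the Optimality of the Gain}
\label{sec-optimality}

Consider a linear plant $\dot{x}_{\p}=Ax_{\p}+B_{u}u+B_{w}w$ with output $y_{\p}=C_{y}x_{\p}$. Its tracking error satisfies
\begin{equation}
\label{eq-lin}
\dot{\eta}=A\eta+B_{u}\hat{u}_{\ct}+B_{w}w,
\end{equation}
where $\hat{u}_{\ct}$ is the feedback input that reaches the plant.

A \emph{$B$-bit scheme} is any choice of encoders, decoders, controller and protocol with the following property. Once $u_{\f}$, $x_{\rf}(0)$, the transmission times and the delays are fixed, the input $\hat{u}_{\ct}$ on $[0, t_{n})$ is determined by the first $n$ packets, of $B$ bits each, and by the identities of their senders. Memory and computation are not restricted.

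\begin{theorem}
\label{thm-3}
Let $A$ have an eigenvalue $s_{*}$ with real part $a_{*}>0$, and let $\phi$ be a unit complex row vector with $\phi A=s_{*}\phi$. Let $t_{i}=ih$ with $h>0$ and zero delays, and put
\begin{equation*}
\kappa_{*}:=\frac{a_{*}h}{B\ln2+\ln l}.
\end{equation*}
Suppose that a $B$-bit scheme with $l$ nodes and a function $\varphi$ have one of the following properties:
\begin{enumerate}[i)]
\item for $w=0$ and all $\eta(0)$, $\sup_{t}|\eta(t)|\leq\varphi(|\eta(0)|)$;
\item $\phi B_{w}\neq0$ and, for $\eta(0)=0$ and all constant $w$, $\sup_{t}|\eta(t)|\leq\varphi(|w|)$.
\end{enumerate}
Then $\limsup\varphi(r)/\Gamma_{\kappa_{*}}(r)>0$, both as $r\to0$ and as $r\to\infty$.
\end{theorem}

\begin{IEEEproof}
In case i), take $\eta(0)=r\eta_{0}$, where $\eta_{0}$ is a real unit vector with $\phi\eta_{0}\neq0$. In case ii), take $w=rw_{0}$, where $w_{0}$ is a real unit vector with $\phi B_{w}w_{0}\neq0$. Variation of constants in \eqref{eq-lin} gives
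\begin{equation*}
\phi\eta(nh)=A_{n}r+U_{n}(r),
\end{equation*}
where $U_{n}(r)$ is the contribution of $\hat{u}_{\ct}$. It takes at most $(l2^{B})^{n}$ values. The coefficient $A_{n}$ equals $\exp(s_{*}nh)\phi\eta_{0}$ in case i), and $s^{-1}_{*}(\exp(s_{*}nh)-1)\phi B_{w}w_{0}$ in case ii). In both cases there is $c_{1}>0$ with $|A_{n}|\geq c_{1}\exp(a_{*}nh)$ for all $n\geq1$.

Let $R$ be large, and let $\mathcal{I}$ be either $[R, R^{2}]$ or $[R^{-2}, R^{-1}]$. Let $n\geq1$ be the largest integer with $(l2^{B})^{n}\leq\log_{2}R$. The interval $\mathcal{I}$ contains a geometric progression of ratio two with more than $\log_{2}R$ terms. Two of these terms, $r_{1}$ and $r_{2}\geq2r_{1}$, have the same value of $U_{n}$. Hence
\begin{equation*}
\varphi(r_{1})+\varphi(r_{2})\geq|A_{n}|(r_{2}-r_{1})\geq|A_{n}|(r_{1}+r_{2})/3.
\end{equation*}
So some $r\in\mathcal{I}$ satisfies $\varphi(r)/r\geq|A_{n}|/3$. By the maximality of $n$,
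\begin{equation*}
\exp(a_{*}(n+1)h)=(l2^{B})^{(n+1)\kappa_{*}}>(\log_{2}R)^{\kappa_{*}}.
\end{equation*}
Since $|\ln r|\leq2\ln R$ on $\mathcal{I}$, we get $\varphi(r)\geq c_{2}\Gamma_{\kappa_{*}}(r)$, with $c_{2}>0$ independent of $R$. Letting $R\to\infty$ proves both claims.
\end{IEEEproof}

Thus the order $1/B$ of the exponent in Theorem \ref{thm-1} cannot be improved. In particular, the exponential ISS of \cite[Corollary 1]{RX19}, whose bound is linear in the initial state, cannot hold globally for such plants with finite packets. For one node, the upper and lower bounds have the same leading constant.

\begin{corollary}
\label{cor-2}
Let $A$ have spectral abscissa $a_{*}>0$, and let $A+B_{u}K_{u}C_{y}$ be Hurwitz for some matrix $K_{u}$. Suppose that only $y_{\df}$ is transmitted, by one node. Let $h_{\mati}$ and $h_{\mad}$ satisfy \eqref{eq-clock} with the constants that Proposition \ref{prop-1} gives for $\hat{u}_{\ct}=K_{u}\hat{y}_{\df}$. Let $\kappa_{\mathrm{opt}}(B)$ be the infimum of the $\kappa\geq0$ for which some $B$-bit scheme and some $C$ guarantee
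\begin{equation*}
|\eta(t)|\leq C\,\Gamma_{\kappa}(|\eta(0)|)+C\,\Gamma_{\kappa}(\|w\|_{t})
\end{equation*}
for all $t$, $\eta(0)$ and $w$, and all transmission times and delays allowed by Assumption \ref{asn-1}. Then
\begin{equation*}
\lim_{B\to\infty}B\,\kappa_{\mathrm{opt}}(B)=\frac{a_{*}h_{\mati}}{\ln2}.
\end{equation*}
\end{corollary}

\begin{IEEEproof}
Theorem \ref{thm-3}, case i), with $l=1$ and $h=h_{\mati}$, gives $B\kappa_{\mathrm{opt}}(B)\geq a_{*}h_{\mati}/\ln2$.

For the upper bound, take $\chi=\eta$ and $d=w$. Proposition \ref{prop-1} applies with $\bar{m}=|C_{y}(A+B_{u}K_{u}C_{y})\eta|$ and a quadratic Lyapunov function $V_{0}$ of the Hurwitz matrix. Along \eqref{eq-flow}, the signal $\hat{y}_{\df}=C_{y}\eta+e$ is constant, so \eqref{eq-open} holds for every $a>a_{*}$. Start our quantizer from $\hat{y}_{\df}=0$, $m=0$ and $\mu=0$. This is a $B$-bit scheme with $|\xi(0)|\leq C|\eta(0)|$. Theorem \ref{thm-2} gives $\limsup_{B}B\kappa_{\mathrm{opt}}(B)\leq ah_{\mati}/\ln2$. Now let $a$ decrease to $a_{*}$.
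\end{IEEEproof}

\section{Illustrative Example}
\label{sec-example}

Consider the scalar plant
\begin{equation*}
\dot{x}_{\p}=f_{0}(x_{\p})+u+w, \qquad y_{\p}=x_{\p},
\end{equation*}
where $f_{0}$ is any function with Lipschitz constant one, such as the sine or the identity. One node transmits $y_{\df}=\eta$, and the actuator applies $u=u_{\f}-2\hat{y}_{\df}$. The feedforward input is arbitrary, so the reference may be unbounded. Then
\begin{equation*}
\dot{\eta}=-\dot{e}=-k_{0}\eta-2e+w,
\end{equation*}
where $k_{0}\in[1, 3]$ depends on the state and satisfies $k_{0}\eta=2\eta-f_{0}(x_{\p})+f_{0}(x_{\rf})$.

Take $\chi=\eta$ and $d=w$. Apply Proposition \ref{prop-1} with $\bar{W}=|e|$, $\lambda=1/2$ and $\bar{m}=|k_{0}\eta|$. This gives $M_{1}=2$, $M_{2}=1$, $L_{0}=2$, $L_{1}=4$ and $H_{b}=|k_{0}\eta|$. For $V=2\eta^{2}$, the bound $4k_{0}-k^{2}_{0}\geq3$ yields
\begin{align*}
\dot{V}+H^{2}_{b}&\leq-3\eta^{2}+8|\eta||e|+4|\eta||w|\\
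&\leq-V/4+8e^{2}+8w^{2}.
\end{align*}
Since $e^{2}\leq4^{b}W^{2}$, Assumption \ref{asn-4} holds with $\rho_{b}=1/4$, $(\gamma_{0}, \theta_{0})=(3, 1)$ and $(\gamma_{1}, \theta_{1})=(6, 4)$.

The functions $p_{0}(\tau)=4-41\tau$ and $p_{1}(\tau)=6-120\tau$ satisfy \eqref{eq-clock} for $h_{\mati}=0.06$ and $h_{\mad}=0.025$. We may take $\underline{p}=3/2$ and $\bar{p}=6$, so $FG=8$ and $\bar{\rho}=1/24$. For $\varepsilon=0.03$, we find $\delta>4.16\times10^{-4}$, $\Omega<730$ and $2N+1<2^{26}$.

Corollary \ref{cor-1} therefore applies to every $B\geq27$, with $\kappa=2\log_{2}9/(B-3)$. With $32$-bit packets, for instance,
\begin{equation*}
|\eta(t)|\leq C\exp(-\tilde{\rho}t)\,\Gamma_{0.22}(|\xi(0)|)+C\,\Gamma_{0.22}(\|w\|_{t})
\end{equation*}
for all initial states and disturbances.

By Gronwall's inequality, \eqref{eq-open} holds with $a=1$. Theorem \ref{thm-2} then gives $\kappa=0.087/B$ for all large $B$, because $0.06/\ln2<0.087$. If $f_{0}$ is the identity, Theorem \ref{thm-3} shows that no scheme achieves $\kappa=0.086/B$.

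\section{Conclusions}
\label{sec-conclusion}

We proved global ISS of the tracking error for nonlinear NQCSs with packets of fixed length, saturation and unknown disturbances. The result requires small delays, a lossless network with a common counter, sufficiently long packets, and Lyapunov conditions with two linear bounds for the unquantized loop. Quantization enlarges the gain by a power of a logarithm. The order of its exponent in the packet length is optimal. The leading constant is also optimal for unstable linear plants with one node and a stabilizing static feedback.

The threshold on the packet length is sufficient, and we do not claim that it is minimal. The best leading constant for several nodes remains open, as do extensions to packet losses and to delays longer than the transmission intervals.

\end{document}
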